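# Circular Yielding under Pairwise Right-of-Way Rules in Isotropic Traffic

Claude

*Autonomous unpublished manuscript*

**Short title:** How often right of way runs in a circle

**Agents that cross paths without communicating must decide from relative motion who yields. Neuromorphic decision dynamics (NDD) takes its cue from projected arrival order, and its progress guarantee relies on some agent leading all of its conflicts. We ask how often the cue supplies such a leader, and whether another cue would do better. We consider agents moving at a common speed on straight paths in isotropic Poisson traffic. We allow every rule that uses only a pair's relative motion, needs no compass, and keeps its verdict while the pair keeps its velocities. Every such rule that selects one agent from each conflicting pair is circular in exactly one quarter of three-way conflicts. When $N$ agents all conflict with one another, each yields to at least a fraction $1/4-1/\pi^2-\varepsilon$ of the group, except with probability exponentially small in $N$. This constant is optimal, and arrival order attains it. The proof rests on a sharp isodiametric inequality for moving points. When speeds vary, the only decisive rules that are almost never circular rank agents by a function of speed. Finally, for identical agents with first-order speed tracking that start negotiating together, NDD at sufficiently high gain turns leaderless conflicts into permanent deadlock.**

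**One-sentence summary:** In isotropic equal-speed traffic, no steady, compass-free pairwise rule finds a leader in a three-way conflict more often than coin tossing does.

## Introduction

When two robots approach a crossing, a simple rule can decide which one waits. The later arrival may yield, or the robot that sees the other on its right. With three robots, the same rule can tell each to wait for the next.

Sinhmar, Srivastava, and Leonard [1] recently built a communication-free speed controller, NDD, around the first of these rules. Each agent reads an *arrival-order cue* from every neighbor, and a *pressure tilt* makes one urgent cue to yield outweigh all cues to proceed. Their analysis of order formation begins at a *group tie*, where all conflicting pairs are projected to arrive simultaneously. A bifurcation then produces differences in speed, and these define an acyclic traversal order.

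A typical encounter is not tied. Its cues have signs before anyone reacts, and those signs need not fit any order. Cyclic priorities are known to exist [2]. Lin et al. [3] showed that symmetric conflicts force them under any identity-free policy, and that first-come-first-served cycles persist near symmetry. These results leave open whether cycles are rare in unstructured traffic and whether a better cue would remove them.

This leads to our question: *How often do pairwise cues leave a group without a leader, and how far can any choice of cue reduce that frequency?*

For equal speeds, we answer exactly for three agents and with a sharp constant for large groups. The second answer requires knowing what a large conflict looks like. We prove that it is almost always an exchange through one small disc at one instant. We then classify the rules that avoid cycles when speeds vary, and give conditions under which NDD deadlocks on leaderless encounters.

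## Results

### Pairwise rules and random conflicts

We choose units in which the safety distance and the common speed equal one. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. A *state* is a position $\mathbf q$ at time zero and a heading $\theta$, with velocity $\mathbf v=\mathbf e(\theta)$. States carry the measure $m=d\mathbf q\,d\theta$. The closest-approach distance of two agents is

$$d_{\rm ca}=\min_{t\in\mathbb R}|\mathbf q_i-\mathbf q_j+t(\mathbf v_i-\mathbf v_j)|.$$

They *conflict* if $d_{\rm ca}<1$. An *$N$-way conflict* consists of $N$ agents of which every two conflict.

**What a pair can observe.** For nonparallel paths, define

$$\alpha_{ij}=\theta_j-\theta_i\in(-\pi,\pi),\qquad s_{ij}=(\mathbf q_i-\mathbf q_j)\cdot\frac{\mathbf v_i+\mathbf v_j}{|\mathbf v_i+\mathbf v_j|},$$

with the angle taken modulo $2\pi$. These numbers determine the pair's motion up to rotation, translation, and a shift of time. Both change sign when the agents are exchanged, and $|s_{ij}|=d_{\rm ca}$.

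A *rule* is a measurable set $F\subset(-\pi,\pi)\times\mathbb R$ with $F\cap(-F)=\varnothing$. Agent $i$ *proceeds* against $j$ if $(\alpha_{ij},s_{ij})\in F$, and otherwise *yields* to $j$. This covers every deterministic, anonymous, compass-free pairwise convention that never lets both agents proceed and keeps its verdict during unperturbed motion. A rule is *decisive* if one agent proceeds in almost every conflict.

Giving way to the right is the rule $\{\alpha<0\}$. The projected entry times of [1] differ by $s_{ij}/\cos(\alpha_{ij}/2)$, so *arrival order* is the rule $\{s>0\}$.

A *leader* is an agent that proceeds against all the others. Under a decisive rule, a three-way conflict has no leader exactly when its verdicts form a circle.

**Sampling conflicts.** Let initial states form a Poisson process with intensity proportional to $m$. We write $\mathbb P_N$ for the distribution of its $N$-way conflicts, counted per unit area and time (Materials and Methods). It does not depend on the traffic density.

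### One quarter of three-way conflicts are circular

**Theorem 1. The one-quarter law.** *For every rule,*

$$\mathbb P_3(\text{no leader})\ge\tfrac14,$$

*with equality if and only if the rule is decisive.*

Three fair coin tosses also give a circle with probability $1/4$. Arrival order, giving way to the right, and any learned rule in this class therefore perform equally. The reason is a cancellation. Pairs with large relative velocity meet more often, but they leave proportionally less room for a third agent to conflict with both.

### The largest set of mutually conflicting motions

Agents that lie in one disc of diameter $d$ at one instant pass within $d$ of each other, whatever their headings. In general each pair may choose its own meeting time, which allows many other arrangements. For example, nearly parallel agents can be spread widely across their direction of travel. None of these arrangements holds more states.

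**Theorem 2. Isodiametric inequality for moving points.** *Let $K$ be a measurable set of unit-speed states, every two of which satisfy $d_{\rm ca}\le d$. Then*

$$m(K)\le\frac{\pi^2d^2}{2}.$$

*Equality holds if and only if, up to a null set, $K$ consists of all states that lie in a fixed disc of diameter $d$ at a fixed time.*

Applied to a planar set equipped with all headings, this gives the classical bound $\pi d^2/4$ on the area of a set of diameter $d$.

### Large conflicts have no leader

Set

$$c_*=\frac14-\frac1{\pi^2}=0.1486\ldots$$

**Theorem 3. Shape and unavoidable yielding in large conflicts.** *For every $\varepsilon>0$ there are $C,\gamma>0$ such that, for all $N\ge3$ and every rule, each of the following holds with $\mathbb P_N$-probability at least $1-Ce^{-\gamma N}$.*

1. *Concentration: at some instant, all $N$ agents lie in one disc of diameter $1+\varepsilon$.*
2. *Unavoidable yielding: every agent yields to at least $(c_*-\varepsilon)N$ others.*
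3. *Sharpness: under arrival order, some agent yields to at most $(c_*+\varepsilon)N$ others.*

The constants do not depend on the rule, so the rule may be redesigned for each $N$. Conclusion 1 shows that the antipodal exchange, a standard stress test, is the typical form of a large mutual conflict.

Conclusion 2 also limits how well a traversal order can agree with the cues. In any total order, the agent in position $k$ yields to at least $(c_*-\varepsilon)N-k+1$ agents placed behind it. Summing over $k$ shows that every order overrules a fraction at least $c_*^2-o(1)\approx2.2\%$ of the pairwise verdicts.

### Only speed can order the agents

Now let velocities follow a rotation-invariant probability law $\nu$ on $\mathbb R^2\setminus\{0\}$. A rule may use both velocities and the signed miss distance

$$\beta_{ij}=\frac{(\mathbf q_i-\mathbf q_j)\times(\mathbf v_i-\mathbf v_j)}{|\mathbf v_i-\mathbf v_j|}=\beta_{ji}.$$

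It must be measurable and invariant under a common rotation of the two velocities. It is decisive if exactly one agent proceeds in almost every conflict. Null sets refer to products of $d\mathbf q\,d\nu$.

**Theorem 4. Classification of noncircular rules.** *Under a decisive rule, the circular three-way conflicts form a null set if and only if there is a measurable function $\varsigma$ of speed such that, in almost every conflict, the two values of $\varsigma$ differ and the agent with the larger value proceeds.*

In particular, if some speed has positive probability, every decisive rule produces circles.

For arrival order we can compute the whole distribution, including on sparse conflict graphs. As in [1], an agent's *contested segment* for a pair is the part of its path within distance one of the other path. Its *occupancy interval* is the time it is projected to spend there.

**Proposition 1. Arrival-order cues are independent.** *Build a graph $H$ from one edge by repeatedly joining a new agent to two earlier ones. Fix velocities with no two parallel and no three collinear as points, and let $v_i=|\mathbf v_i|$. Draw positions from Lebesgue measure modulo shifts of space and time, conditioned on overlapping occupancy intervals along every edge of $H$. Then the cues on the edges are independent, and*

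$$\Pr(i\text{ enters before }j)=\frac{v_j}{v_i+v_j}.$$

A triangle is therefore circular with probability

$$\frac{2v_1v_2v_3}{(v_1+v_2)(v_2+v_3)(v_3+v_1)},$$

which is at least $2/9$ when the speeds lie within a factor of two. If speeds are equal and each agent is joined to the preceding two, $H$ has degree at most four. Its cues are acyclic with probability only $(3/4)^{N-2}$.

### Leaderless conflicts can deadlock NDD

Feedback might be expected to break a circle. However, when every agent has an urgent reason to yield, the pressure tilt makes all of them brake. Equal braking preserves every miss distance and enlarges every entry-time gap, so the reasons to yield persist.

Materials and Methods states the closed loop, its tilt and yielding conditions, the basal attention $u_{\rm b}$, the timing margin $\delta_{\rm g}$, and a braking distance $L$. Call an initial $N$-way conflict *critical* if:

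- no two paths are parallel, and arrival order gives no leader;
- the entry times of each pair differ by more than $\delta_{\rm g}$;
- every agent is more than $L$ upstream of all its contested segments.

*Deadlock* means that all speeds tend to zero and no agent ever reaches a contested segment.

**Theorem 5. Persistent circular yielding.** *Consider $N\ge3$ identical NDD agents with first-order speed tracking. Suppose they sense one another, start together from the nominal state, and satisfy the tilt and yielding conditions (3) and (4).*

1. *High gain: for every compact set of critical configurations there is $u_*$ such that all of them deadlock whenever $u_{\rm b}\ge u_*$.*
2. *Fixed gain: every critical three-agent configuration that is invariant under a $120^\circ$ rotation has a neighborhood of configurations that deadlock. Such configurations exist whenever $\delta_{\rm g}<2$.*

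**Corollary 1.** *In the setting of Theorem 5, fix $N$ and $\varepsilon>0$. Take $\delta_{\rm g}$ small enough, start the controllers early enough, and then take $u_{\rm b}$ large enough. The $\mathbb P_N$-probability of deadlock is then at least $1/4-\varepsilon$ for $N=3$, and at least $1-Ce^{-\gamma N}-\varepsilon$ in general, with absolute constants $C,\gamma>0$.*

Speed modulation could resolve these encounters, since the halted agents could cross one at a time. There is no formal contradiction with the main theorem of [1], whose design conditions include the hypothesis that the state reaches a differentiated equilibrium. Theorem 5 shows that this hypothesis can fail on an open set of encounters when the tilt and yielding conditions hold.

The proofs are given in the Supplementary Text.

## Discussion

At equal speeds, changing the pairwise cue cannot remove circular yielding. A controller that needs a leader must be able to overrule cues, or must use information outside the class studied here.

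### Related work

**Priorities and deadlock.** Grégoire [2] showed that acyclic priority graphs are feasible and that some cyclic ones are too. Lin et al. [3] is the closest work. They prove that symmetry forces cycles and show how a planner can drive through them. Deadlock caused by cyclic pairwise roles appears in [4], and symmetric deadlock of reactive controllers is analyzed in [5]. We add exact frequencies and bounds that hold for all rules in our class, with no symmetry required of the individual encounter. Road structure has been used to make precedence consistent [6], and speed differences to obtain liveness [7]. Theorem 4 shows that ranking by speed is the only noncircular option in our setting.

**Intransitivity.** Theorem 4 is in the spirit of Arrow's theorem [8], and Theorem 1 resembles its quantitative versions [9, 10]. The value $1/4$ also occurs for intransitive dice [11]. Counting circular triples through scores goes back to Kendall and Babington Smith [12]. The step from absence of circles to a ranking is standard for tournament limits [13]. The law in Proposition 1 is the Bradley–Terry model [14], which here follows from kinematics.

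**Random geometry.** Our traffic model is the gas model of conflict analysis [15]. The linear dependence of miss distances on positions is used in [16], and the resulting matrix is a rescaled planar rigidity matrix [17]. Chatterjee and Harel [18] used discretization and the classical isodiametric inequality to show that large cliques in random geometric graphs localize in balls. We follow that strategy for Theorem 3. Moving points require a different inequality and control of nearly parallel headings. We are not aware of an earlier statement of Theorem 2.

### Importance and future directions

The results identify what a designer must add to obtain a consistent order. A compass suffices, because agents can be ranked by heading. Distinct speeds suffice, as do visible labels. A rule may also consult third agents.

The NDD bifurcation orders agents by fractional speed, which agrees with Theorem 4. Its yielding mechanism orders them by arrival, and the two orders can disagree away from a tie. Designing a safe yielding mechanism around speed order is a natural next problem. Another is to extend Theorem 2 to variable speeds and higher dimensions.

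### Limitations

Our probabilities describe straight, isotropic traffic before anyone reacts. Large mutual conflicts are rare in such traffic, and they include near-parallel and near-head-on pairs that [1] excludes. Proposition 1 holds for fixed headings and is unaffected by that exclusion.

Absence of a leader does not force deadlock for every controller [2, 3]. Theorem 5 assumes identical agents and a common start, and staggered detection may resolve some circles. Corollary 1 is a high-gain statement. It gives no failure rate for the gains used in [1], where all reported runs succeeded. We performed no simulations.

## Materials and Methods

### Measure on encounters

Shifts of space and time act by $\mathbf q\mapsto\mathbf q+\mathbf c+t\mathbf v$. Use them to place agents 1 and 2 at closest approach, with agent 1 at the origin. Let $b$ be their signed separation, and let $\mathbf q_k$ now denote the shifted positions. Then $m^{\otimes N}=d\mathbf c\,dt\,d\Lambda$, where

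$$d\Lambda=|\mathbf v_1-\mathbf v_2|\,d\theta_1\,d\theta_2\,db\prod_{k=3}^N d\mathbf q_k\,d\theta_k. \tag{1}$$

Choosing another pair translates $(\mathbf c,t)$ by a function of the remaining coordinates. By Fubini's theorem, $\Lambda$ is therefore invariant under relabeling on shift-invariant events. It is proportional to the expected number of encounters per unit area and time.

Let $\Omega_N$ be the set of $N$-way conflicts. We define $\mathbb P_N(E)=\Lambda(E\cap\Omega_N)/\Lambda(\Omega_N)$. Section S3 shows that the denominator is positive and finite.

### Closed-loop model

We use the controller of [1] with first-order tracking and no reversing:

$$\begin{aligned}
\tau_z\dot z_i&=-\rho_zz_i+\tanh(u_ih_i),\\
\tau_u\dot u_i&=-\rho_uu_i+u_0+\kappa_uz_i^2,\\
\tau_v\dot v_i&=\max\{0,\,1+\kappa_V\tanh(\kappa_zz_i)\}-v_i.
\end{aligned} \tag{2}$$

All parameters are positive and $\kappa_V>1$. The nominal state is $(z_i,u_i,v_i)=(0,u_{\rm b},1)$, with $u_{\rm b}=u_0/\rho_u$.

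The evidence is $h_i=\sum_jw_{ij}p_{ij}g_{ij}$. If $t_{i^-},t_{j^-}$ are the pair's projected entry times, then

$$g_{ij}=\tanh\bigl(k_{\rm g}(t_{j^-}-t_{i^-})\bigr),\qquad
w_{ij}\propto\exp\left[\frac1{T_{\rm sm}}\left(p_{ij}-\frac{k_{\rm tilt}\,g_{ij}\,p_{ij}}{1-p_{ij}}\right)\right],$$

and $\sum_jw_{ij}=1$. The pressure $p_{ij}$ is a locally Lipschitz, frame-independent function of the pair's motion. It satisfies $p_{ij}\le\bar p<1$. It also satisfies $p_{ij}\ge p_{\rm c}>0$ when $d_{\rm ca}\le1$ and closest approach precedes both projected exits [1, Lemma S1].

Fix $g_{\rm c}\in(0,1)$ and put $\delta_{\rm g}=\operatorname{artanh}(g_{\rm c})/k_{\rm g}$. The *tilt condition* is the lower bound on $k_{\rm tilt}$ from [1], for $N-1$ neighbors:

$$\Delta:=\frac{k_{\rm tilt}p_{\rm c}g_{\rm c}}{1-p_{\rm c}}>\bar p-p_{\rm c}+T_{\rm sm}\log\frac{(N-2)\bar p}{p_{\rm c}g_{\rm c}}. \tag{3}$$

Let $z^{\rm stop}<0$ be the decision at which the speed command reaches zero, and put $h_*=p_{\rm c}g_{\rm c}(1-g_{\rm c})/2$. The *yielding condition*, which has the form of the yielding margin in [1], is that a fixed number $\vartheta$ satisfies

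$$\rho_z|z^{\rm stop}|<\vartheta\le\tanh(u_{\rm b}h_*). \tag{4}$$

Define $t_1$ by $\vartheta(1-e^{-\rho_zt_1/\tau_z})=\rho_z|z^{\rm stop}|$, and set $L=t_1+\tau_v$.

### Classical inequalities

We write $|\cdot|$ for Lebesgue measure and use three planar facts [19].

- **Brunn–Minkowski:** a convex body $B$ satisfies $|B|\le|\tfrac12(B-B)|$.
- **Blaschke–Santaló:** an origin-symmetric convex body $B$ and its polar satisfy $|B||B^\circ|\le\pi^2$.
- **Isodiametric equality:** a compact set of diameter one and area $\pi/4$ is a disc.

We also use Hoeffding's inequality [20]. A binomial variable with $n$ trials deviates from its mean by $\lambda n$ or more, in a given direction, with probability at most $e^{-2\lambda^2n}$.

## Supplementary Text

The argument is organized as follows.

- **Section S1** introduces half-angle coordinates and proves Theorem 1.
- **Section S2** proves Theorem 2 and a stability statement that is uniform in the spread of headings.
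- **Section S3** compares a large conflict with independent agents in a disc.
- **Section S4** computes the least possible yielding in a disc and proves Theorem 3.
- **Section S5** treats unequal speeds.
- **Section S6** proves the deadlock results.

### S1. Half-angle coordinates and three-way conflicts

Identify the plane with $\mathbb C$. Put $\phi=\theta/2\in J:=[-\pi/2,\pi/2]$ and $\boldsymbol\xi=\mathbf q\,e^{-\mathrm i\phi}$, so that $m=2\,d\phi\,d\boldsymbol\xi$. Since

$$\mathbf v_i-\mathbf v_j=2\mathrm i\sin(\phi_i-\phi_j)\,e^{\mathrm i(\phi_i+\phi_j)},$$

the quantity

$$b_{ij}:=(\mathbf q_i-\mathbf q_j)\cdot\mathbf e(\phi_i+\phi_j)=\boldsymbol\xi_i\cdot\mathbf e(\phi_j)-\boldsymbol\xi_j\cdot\mathbf e(\phi_i) \tag{S1}$$

satisfies $|b_{ij}|\le d_{\rm ca}$, with equality for distinct headings. Also $s_{ij}=\pm b_{ij}$, with a sign that depends only on the headings.

A shift of space and time adds $\mathbf c\,e^{-\mathrm i\phi}+te^{\mathrm i\phi}$ to $\boldsymbol\xi$. These are exactly the maps $\boldsymbol\xi\mapsto\boldsymbol\xi+M\mathbf e(\phi)$ with $M$ a real symmetric matrix.

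*Proof of Theorem 1.* By (S1), the map $\mathbf q_3\mapsto(b_{13},b_{23})$ has Jacobian $|\sin(\phi_1-\phi_2)|=|\mathbf v_1-\mathbf v_2|/2$. Hence (1) becomes

$$d\Lambda=2\,d\theta_1\,d\theta_2\,d\theta_3\,ds_{12}\,ds_{13}\,ds_{23}.$$

Under $\mathbb P_3$, these six variables are independent and uniform. Thus $(\alpha_{12},s_{12})$ and $(\alpha_{13},s_{13})$ are independent and uniform on $(-\pi,\pi)\times(-1,1)$.

Let $p$ be the fraction of this rectangle that lies in $F$. Then $p\le1/2$, with equality exactly when $F$ is decisive. Each agent is a leader with probability $p^2$, and there is at most one leader. The probability of having none is $1-3p^2$. ∎

### S2. The isodiametric inequality and its stability

We will need to magnify narrow ranges of headings. For $0<\kappa\le1$, define

$$\mathbf e_\kappa(y)=\bigl(\cos\kappa y,\ \kappa^{-1}\sin\kappa y\bigr),\qquad\mathbf e_0(y)=(1,y).$$

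For $\kappa\in[0,1]$, put

$$b_\kappa\bigl((y,\boldsymbol\xi),(y',\boldsymbol\xi')\bigr)=\boldsymbol\xi\cdot\mathbf e_\kappa(y')-\boldsymbol\xi'\cdot\mathbf e_\kappa(y).$$

**Lemma S1 (Volume bound and equality).** *Let $K\subset J\times\mathbb R^2$ be compact, with $|b_\kappa|\le1$ on $K\times K$. Then $|K|\le\pi^2/4$. If equality holds, then $\kappa=1$ and there is a symmetric matrix $M$ such that $|\boldsymbol\xi-M\mathbf e(y)|\le1/2$ for all $(y,\boldsymbol\xi)\in K$.*

*Proof.* Let $K_y$ be the fiber over $y$. Put $a(y)=|K_y|^{1/2}$ and $S=\{a>0\}$. We may assume $|S|>0$. For $y,y'\in S$, define

$$B_y=\tfrac12(\operatorname{conv}K_y-\operatorname{conv}K_y),\qquad h(y,y')=\max_{\boldsymbol\xi\in B_y}\boldsymbol\xi\cdot\mathbf e_\kappa(y')>0.$$

Write $a'=a(y')$, $h=h(y,y')$, and $h'=h(y',y)$. On $K_y\times K_{y'}$, the range of $b_\kappa$ has diameter $2h+2h'$. Therefore

$$h+h'\le1. \tag{S2}$$

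The polar body $B_y^\circ$ contains

$$\Gamma_y=\{r\,\mathbf e_\kappa(y'):\ y'\in S,\ |r|\le1/h(y,y')\}.$$

The map $(r,y')\mapsto r\,\mathbf e_\kappa(y')$ is injective for $r\ne0$ and $|y'|<\pi/2$. Its Jacobian is $|r|$, because $\det(\mathbf e_\kappa,\partial_y\mathbf e_\kappa)=1$. So $|\Gamma_y|=\int_Sh^{-2}\,dy'$. The Brunn–Minkowski and Blaschke–Santaló inequalities give

$$a(y)^2\int_S\frac{dy'}{h(y,y')^2}\le|B_y||B_y^\circ|\le\pi^2. \tag{S3}$$

Hölder's inequality, (S2), and $(a+a')^2\ge4aa'$ give

$$\frac{a^3}{h^2}+\frac{a'^3}{h'^2}\ge\frac{(a+a')^3}{(h+h')^2}\ge(a+a')^3\ge4aa'(a+a'). \tag{S4}$$

Multiply (S3) by $a(y)$, integrate over $S$, and symmetrize in $y,y'$. By (S4),

$$\pi^2\int_Sa\ \ge\ 2\iint_{S\times S}aa'(a+a')=4\int_Sa^2\int_Sa.$$

Hence $|K|=\int_Sa^2\le\pi^2/4$.

Suppose equality holds. Equality in (S4) requires $a=a'$, $h+h'=1$, and $h/h'=a/a'$. Thus $h=1/2$ almost everywhere on $S\times S$.

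Equality in (S3) gives $|\Gamma_y|=|B_y^\circ|$ for almost every $y\in S$. Since $B_y^\circ$ contains a disc about the origin, almost every line through the origin is spanned by some $\mathbf e_\kappa(y')$ with $y'\in S$. For $\kappa<1$ these vectors have bounded slope. So $\kappa=1$, and $S$ has full measure in $J$.

For almost every $y$, the fiber $K_y$ now has width one in every direction, and equality in (S3) gives it area $\pi/4$. It is a disc of radius $1/2$, with some center $\mathbf c(y)$. For two such fibers, $|b_1|\le1$ forces

$$\mathbf c(y)\cdot\mathbf e(y')=\mathbf c(y')\cdot\mathbf e(y).$$

Fixing two values of $y'$ with independent $\mathbf e(y')$ shows that $\mathbf c(y)=M\mathbf e(y)$ for a matrix $M$. The same identity makes $M$ symmetric.

Finally, compare an arbitrary $(y,\boldsymbol\xi)\in K$ with these discs. This gives $|(\boldsymbol\xi-M\mathbf e(y))\cdot\mathbf e(y')|\le1/2$ for almost every $y'$, which proves the last claim. ∎

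*Proof of Theorem 2.* Rescale lengths and time so that $d=1$. If $K$ contains only one heading, it is null. Otherwise two states with distinct headings bound $\boldsymbol\xi$ on $K$ through (S1). Apply Lemma S1 with $\kappa=1$ to the closure of $K$, and use $m=2\,d\phi\,d\boldsymbol\xi$.

The set $\{|\boldsymbol\xi-M\mathbf e(\phi)|\le1/2\}$ consists of the states in one disc of diameter one at one time. It has measure $\pi^2/2$, which gives both directions of the equality statement. ∎

Let $Q=J\times[-1,1]\times[-3,3]$. For $0<\kappa\le1$, a point $(y,\xi^{(1)},\xi^{(2)})\in Q$ *represents* the state with half-angle coordinates $(\kappa y,\xi^{(1)},\xi^{(2)}/\kappa)$. This substitution preserves Lebesgue measure and turns (S1) into $b_\kappa$.

**Lemma S2 (Uniform stability).** *For every $\eta>0$ there is $\delta\in(0,1)$ with the following property. Let $0<\kappa\le1$, and let $K\subset Q$ be compact, with $|b_\kappa|\le1+\delta$ on $K\times K$ and $|K|\ge(1-\delta)\pi^2/4$. Then all states represented by $K$ lie, at some time, in one disc of diameter $1+\eta$.*

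*Proof.* Otherwise take counterexamples $(\kappa_n,K_n)$ with $\delta_n\to0$. Along a subsequence, $\kappa_n\to\kappa\in[0,1]$ and $K_n\to K$ in the Hausdorff metric.

Continuity gives $|b_\kappa|\le1$ on $K\times K$. Upper semicontinuity of volume gives $|K|\ge\pi^2/4$. By Lemma S1, $\kappa=1$ and $K\subset\{|\boldsymbol\xi-M\mathbf e(y)|\le1/2\}$ for a symmetric $M$.

As $\kappa_n\to1$, the substitution tends to the identity uniformly on $Q$. For large $n$, the states represented by $K_n$ therefore satisfy $|\boldsymbol\xi-M\mathbf e(\phi)|\le(1+\eta)/2$. This is a contradiction. ∎

### S3. Comparison with independent agents in a disc

Let $D_\eta$ be the set of states with $|\mathbf q|\le(1+\eta)/2$. For an event $E$ on $N$ states, define

$$\pi_\eta(E)=\sup_{x_1,x_2\in D_\eta}\Pr\bigl((x_1,x_2,X_3,\ldots,X_N)\in E\bigr),$$

where the $X_k$ are independent and uniform in $D_\eta$.

**Lemma S3 (Transfer to the disc).** *For every $\eta>0$ there are $B<\infty$ and $\delta\in(0,1)$ such that, for all $N\ge3$ and every event $E$ invariant under shifts, rotations, and relabeling,*

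$$\mathbb P_N(E)\le BN\left[(1-\delta)^{N-2}+(1+\eta)^{2(N-2)}\pi_\eta(E)\right].$$

*Proof.* Put $m_*=\pi^2/2$. In (1), the variables $(\theta_1,\theta_2,b)$ with $|b|<1$ have total mass $32\pi$. At closest approach, agents 1 and 2 lie in an open disc of diameter one. Placing all other agents in that disc gives

$$\Lambda(\Omega_N)\ge32\pi\,m_*^{N-2}. \tag{S5}$$

For an upper bound, we may assume, at the cost of a factor $N$, that agent 2 has the heading farthest from that of agent 1. Fix $(\theta_1,\theta_2,b)$ and rotate so that $\theta_1=0$. Define $\kappa$ by $|\phi_2|=\kappa\pi/2$. Then every agent has $\phi\in\kappa J$, and $\boldsymbol\xi_1=0$, $|\boldsymbol\xi_2|\le1$.

For any other agent, conflict with agent 1 gives $|\xi^{(1)}|\le1$. Conflict with agent 2 gives $|\boldsymbol\xi\cdot\mathbf e(\phi_2)|\le2$. Hence

$$\kappa|\xi^{(2)}|\le\sin(\kappa\pi/2)\,|\xi^{(2)}|\le3.$$

All agents are thus represented by points of $Q$. In particular, $\Lambda(\Omega_N)<\infty$.

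Take $\delta$ from Lemma S2. Divide $Q$ into finitely many closed boxes, so small that $b_\kappa$ varies by at most $\delta$ on each product of two boxes, uniformly in $\kappa\in[0,1]$. Let $B$ be the number of unions of boxes.

Assign to each configuration the union $K$ of the boxes that contain its agents. Then $|b_\kappa|\le1+\delta$ on $K\times K$. For each $K$, we bound the $m^{\otimes(N-2)}$-measure of the choices of agents $3,\ldots,N$ that lie in $E$ and are assigned to $K$.

- If $|K|<(1-\delta)\pi^2/4$, this measure is at most $((1-\delta)m_*)^{N-2}$.
- Otherwise Lemma S2 places all states represented by $K$, including agents 1 and 2, in a shifted copy of $D_\eta$. The measure is then at most $((1+\eta)^2m_*)^{N-2}\pi_\eta(E)$.

Sum over $K$, integrate over $(\theta_1,\theta_2,b)$, and divide by (S5). ∎

### S4. The least possible yielding

**Lemma S4 (Yielding in a disc).** *For every rule and every $x\in D_\eta$, agent $x$ yields to a uniform random state of $D_\eta$ with probability at least $c_*$. Under arrival order, for every $\varepsilon>0$, this probability is below $c_*+\varepsilon$ on a positive fraction of $D_\eta$ that does not depend on $\eta$.*

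*Proof.* Rescale the disc to radius one, and rescale the rule with it. Rotate so that $x$ has heading zero and position $\mathbf q=(q^{(1)},q^{(2)})$.

Let $\Xi$ be one coordinate of a uniform point in the disc. Its density $\sigma$ is even and decreases away from zero. The observation $(\alpha,s)$ made by $x$ has density

$$f(\alpha,s)=\frac1{2\pi}\,\sigma\bigl(s-\mathbf q\cdot\mathbf e(\alpha/2)\bigr).$$

The complement $F^c$ and its negative cover the whole observation space. Therefore

$$\int_{F^c}f\ \ge\ \frac12\iint\min\{f(\alpha,s),f(-\alpha,-s)\}\,ds\,d\alpha.$$

For fixed $\alpha$, the two functions of $s$ are translates of $\sigma/2\pi$. Their centers are a distance $2|q^{(1)}|\cos(\alpha/2)\le2\cos(\alpha/2)$ apart. The right side is thus at least

$$\frac1{2\pi}\int_{-\pi}^{\pi}\Pr\bigl(\Xi>\cos\tfrac\alpha2\bigr)\,d\alpha
=\frac2\pi\int_0^{\pi/2}\frac{\psi-\sin\psi\cos\psi}{\pi}\,d\psi
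=\frac14-\frac1{\pi^2}.$$

Under arrival order, the yielding probability is the average over $\alpha$ of $\Pr(\Xi\ge\mathbf q\cdot\mathbf e(\alpha/2))$. This is continuous in $\mathbf q$, does not depend on $\eta$, and equals $c_*$ at $\mathbf q=(1,0)$. ∎

*Proof of Theorem 3.* We apply Lemma S3 to each failure event $E$. It suffices to treat large $N$, since $C$ can absorb the remaining values.

For conclusion 1, take $\eta=\varepsilon$. Then $\pi_\eta(E)=0$.

For conclusion 2, fix an agent $i$ and condition on its state. Its verdicts against the other random agents are independent, and there are at least $N-3$ of them. By Lemma S4, each is a yield with probability at least $c_*$. Hoeffding's inequality and a union bound give

$$\pi_\eta(E)\le Ne^{-\varepsilon^2(N-3)/2}.$$

For conclusion 3, let $\lambda>0$ be the fraction of states whose yielding probability is below $c_*+\varepsilon/2$. Failure requires either that no random agent has such a state, or that one that does exceeds its expected number of yields substantially. Hence

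$$\pi_\eta(E)\le(1-\lambda)^{N-2}+Ne^{-\varepsilon^2(N-3)/8}.$$

The last two bounds depend on neither $\eta$ nor the rule. Choose $\eta$ small enough that their exponential decay outweighs the factor $(1+\eta)^{2(N-2)}$ in Lemma S3. ∎

### S5. Unequal speeds

*Proof of Theorem 4.* A rule that ranks agents by $\varsigma$ has no circles outside a null set. For the converse, let $p(\mathbf v,\mathbf v')$ be the fraction of $\beta\in(-1,1)$ for which the agent with velocity $\mathbf v$ proceeds. Decisiveness gives $p(\mathbf v,\mathbf v')+p(\mathbf v',\mathbf v)=1$ almost everywhere.

By rotation invariance of $\nu$, almost every triple of velocities is noncollinear. For such a triple, the linear map from positions to $(\beta_{12},\beta_{13},\beta_{23})$ is onto. Indeed, $\mathbf q_2$ sets $\beta_{12}$, and $\mathbf q_3$ then sets the other two freely. So the absence of circles means that

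$$p(\mathbf v,\mathbf v')\,p(\mathbf v',\mathbf w)\,\bigl(1-p(\mathbf v,\mathbf w)\bigr)=0\quad\text{almost everywhere}. \tag{S6}$$

Define $\varsigma(\mathbf v)=\int p(\mathbf v,\mathbf w)\,d\nu(\mathbf w)$. By rotation invariance, it depends only on speed.

For almost every pair with $p(\mathbf v,\mathbf v')>0$, (S6) gives $p(\mathbf v,\mathbf w)\ge p(\mathbf v',\mathbf w)$ for almost every $\mathbf w$. Hence $\varsigma(\mathbf v)\ge\varsigma(\mathbf v')$. So whenever the values differ, the agent with the larger value proceeds, outside a null set.

It remains to exclude a level set $A=\{\varsigma=\varsigma_0\}$ of positive measure. For almost every $\mathbf v\in A$,

$$\int_Ap(\mathbf v,\mathbf w)\,d\nu(\mathbf w)=\varsigma_0-\nu(\varsigma<\varsigma_0).$$

Averaging over $A$ shows that this constant is $\nu(A)/2$. Draw three velocities independently from $\nu$ conditioned on $A$, together with three independent uniform miss distances. Each agent is a leader with probability $1/4$, so a circle has probability $1/4$. This contradicts (S6). ∎

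*Proof of Proposition 1.* For an edge $ij$, let $T_i,T_j$ be the times at which the agents reach the crossing point. From $\mathbf q_i+T_i\mathbf v_i=\mathbf q_j+T_j\mathbf v_j$,

$$\Delta_{ij}:=T_j-T_i=-\frac{(\mathbf q_i-\mathbf q_j)\times(\mathbf v_i-\mathbf v_j)}{\mathbf v_i\times\mathbf v_j}.$$

For the first edge, $\Delta_{12}$ is a nonzero multiple of the coordinate $b$ in (1). When agent $k$ is joined to $i$ and $j$, noncollinearity makes $\mathbf q_k\mapsto(\Delta_{ki},\Delta_{kj})$ an affine bijection. Its Jacobian depends only on the velocities. The offsets on the edges of $H$ are therefore linear coordinates on the space of encounters.

Let $r=1/|\sin\alpha_{ij}|$ be the half-length of the contested segments. The occupancy intervals overlap exactly when $|\Delta_{ij}|\le r/v_i+r/v_j$. After conditioning, the offsets are independent and uniform on these intervals. Agent $i$ enters first when $\Delta_{ij}>r/v_j-r/v_i$, which has probability

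$$\frac{2r/v_i}{2r/v_i+2r/v_j}=\frac{v_j}{v_i+v_j}.\qquad∎$$

For the two consequences stated in the Results, first let $v_1\le v_2\le v_3\le2v_1$. Convexity in $v_2$ gives $(v_1+v_2)(v_2+v_3)/v_2\le2(v_1+v_3)$. The probability of a circle is then at least $v_1v_3/(v_1+v_3)^2\ge2/9$. Second, when a new agent is joined to both ends of an edge in an acyclic graph, exactly three of the four orientations of its edges preserve acyclicity.

### S6. Deadlock in the closed loop

Let $\mathcal Y$ be the open set of configurations with positive speeds and nonparallel paths in which:

- every pair has $d_{\rm ca}<1$ and $|g_{ij}|>g_{\rm c}$;
- every agent is upstream of all its contested segments;
- every agent $i$ has some $j$ with $g_{ij}<0$.

**Lemma S5 (Every agent yields).** *Under (3), $h_i\le-h_*$ for every agent throughout $\mathcal Y$.*

*Proof.* At closest approach, the two agents of a pair are less than one apart, so each is inside its contested segment. Closest approach therefore precedes both exits, and $p_{\rm c}\le p_{ij}\le\bar p$.

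The tilted score of an interaction is at least $p_{\rm c}+\Delta$ if $g_{ij}<0$, and at most $\bar p-\Delta$ if $g_{ij}>0$. Let $r$ be the ratio of the total weight on the second kind to the total weight on the first. By (3),

$$r\le(N-2)\,e^{(\bar p-p_{\rm c}-2\Delta)/T_{\rm sm}}\le\left(\frac{p_{\rm c}g_{\rm c}}{\bar p}\right)^2.$$

Thus $r\le1$ and $\bar p\,r\le p_{\rm c}g_{\rm c}^2$. It follows that

$$h_i\le\frac{-p_{\rm c}g_{\rm c}+\bar p\,r}{1+r}\le-h_*.\qquad∎$$

**Lemma S6 (Nearly equal braking preserves the cues).** *For every compact set of critical configurations there is $\sigma>0$ with the following property. Start in that set, advance the agents by distances $\ell_i\in[0,L]$, and give them speeds $v_i\in(0,1]$. If $|\ell_i-\ell_j|\le\sigma$ and $|v_i/v_j-1|\le\sigma$ for all pairs, the resulting configuration lies in $\mathcal Y$.*

*Proof.* The agents remain upstream by the definition of a critical configuration. Both $d_{\rm ca}$ and $v_i(t_{j^-}-t_{i^-})$ are continuous functions of the positions, headings, and speed ratio. They keep their initial values when the distances agree and the speeds agree.

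By compactness, a small $\sigma$ preserves $d_{\rm ca}<1$, the sign of $t_{j^-}-t_{i^-}$, and the inequality $v_i|t_{j^-}-t_{i^-}|>\delta_{\rm g}$. Since $v_i\le1$, we obtain $|g_{ij}|>g_{\rm c}$. ∎

*Proof of Theorem 5.* Consider a solution up to its first exit from $\mathcal Y$. The attention equation gives $u_i\ge u_{\rm b}$. Put $\zeta(t)=(1-e^{-\rho_zt/\tau_z})/\rho_z$. By Lemma S5,

$$-\zeta(t)\le z_i(t)\le-\tanh(u_{\rm b}h_*)\,\zeta(t). \tag{S7}$$

By (4), all speed commands lie in $[0,1]$ and vanish for $t\ge t_1$. Therefore $e^{-t/\tau_v}\le v_i(t)\le1$, and

$$v_i(t)=v_i(t_1)\,e^{-(t-t_1)/\tau_v}\qquad(t\ge t_1).$$

In particular, $\ell_i\le L$. Let $\epsilon_0$ be the largest value of $|v_i-v_j|$ up to time $t_1$, or up to the exit time if that is earlier. At all times up to the exit,

$$|v_i/v_j-1|\le e^{t_1/\tau_v}\epsilon_0,\qquad|\ell_i-\ell_j|\le L\epsilon_0.$$

If both bounds are at most $\sigma$, Lemma S6 places the configuration in the open set $\mathcal Y$ at any finite exit time. So no exit occurs. The speeds then tend to zero with every agent upstream of its contested segments, which is deadlock. It remains to make $\epsilon_0$ small.

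For conclusion 1, the speed command is $\kappa_V\kappa_z$-Lipschitz in $z_i$. Hence (S7) gives

$$\epsilon_0\le\frac{\kappa_V\kappa_z}{\rho_z}\bigl(1-\tanh(u_{\rm b}h_*)\bigr),$$

which tends to zero as $u_{\rm b}\to\infty$.

For conclusion 2, the vector field is locally Lipschitz on $\mathcal Y$ and commutes with rotations and relabeling. By uniqueness, the symmetric solution has three equal speeds, so $\epsilon_0=0$ and it stays in $\mathcal Y$. Apply Lemma S6 to a compact neighborhood of its initial configuration. Continuous dependence on $[0,t_1]$ makes $\epsilon_0$ as small as required on a smaller neighborhood.

To see that symmetric critical configurations exist, place one agent at $(-T,\ell)$ with heading zero and take its images under rotations by $\pm120^\circ$. The cues form a circle. Every pair has $d_{\rm ca}=\sqrt3\,\ell$ and entry-time gap $2\sqrt3\,\ell$. The configuration is critical when $\delta_{\rm g}<2\sqrt3\,\ell<2$ and $T$ is large. ∎

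*Proof of Corollary 1.* Tied pairs and parallel paths have $\mathbb P_N$-probability zero. In the coordinates (1), choose a compact set of leaderless conflicts that avoids both and has probability at least $\mathbb P_N(\text{no leader})-\varepsilon$. On this set, entry-time gaps are bounded away from zero and entry times are bounded.

If $\delta_{\rm g}$ is small enough and the controllers start sufficiently long before the closest approach of agents 1 and 2, all these configurations are critical. Apply Theorem 5(1), followed by Theorem 1 or Theorem 3(2). ∎

**Remark (Compatibility with the tuning in [1]).** Once $p_{\rm c}\ge1/2$, the threshold $u_*$ can be chosen independently of the pressure gains. The upper bound on basal attention in [1] is inversely proportional to the weak-pressure level, which tends to zero as those gains increase. That bound therefore does not exclude the regime of Theorem 5(1). The proof also allows projections to be evaluated at speeds $\max\{v_i,v_{\min}\}$, for any $v_{\min}\in(0,1)$, since this moves every speed ratio toward one.
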